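\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\st}[3]{(#1#2\,|\,#3)}
\newcommand{\PD}{\mathrm{PD}_n}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\edge}[2]{#1\,\text{--}\,#2}
\DeclareMathOperator{\diag}{diag}

\title{Arbitrary Schur multipliers and\\ Gaussian conditional independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Let $\Sigma$ range over the Gaussian model of an ancestral graph, and let $\Delta$ be any symmetric matrix with positive diagonal. We determine all conditional independence statements of the Schur product $\Delta\circ\Sigma$. Each path without colliders receives a gain computed from $\Delta$, and a statement holds exactly when no chain of paths with non-zero gain connects its endpoints. This is equivalent to the solvability of a linear system and can be decided in deterministic polynomial time, as can the question whether $\Delta$ maps one graphical model into another. The criterion extends the rank-one theorem of Leonelli from the model of one statement to every ancestral graph model. It also shows that a statement can survive through an additive relation between the entries of $\Delta$. We then fix an arbitrary positive definite matrix and characterize the statements that survive all changes of a given set of variances and covariances. This second result needs neither faithfulness nor the absence of cancellations.
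\end{abstract}

\section{Introduction}

Covariance matrices are often modified entry by entry. A sensitivity analysis rescales the entries that are in doubt, and tapering damps those between distant variables \citep{furrer2006}. In both cases a matrix $\Sigma$ becomes a Schur product $\Delta\circ\Sigma$. If $\Sigma$ belongs to a graphical model, the graph no longer describes the new matrix, and one would like to know which conditional independences still hold.

\citet{gorgen2020} constructed multipliers $\Delta$ that keep a matrix in its model, and \citet{saeed2020} studied measurement error, which inflates the variances. For non-linear transformations of the coordinates, \citet{morrison2021} obtained approximate zeros in the inverse covariance matrix. The work closest to ours is \citet{leonelli2026}, which gives exact answers in three situations. A multiplier with non-zero entries preserves the model of a single statement if and only if the corresponding block has rank one (Theorem~1 there). It preserves a connected decomposable model if and only if the blocks along a junction tree have rank one (Theorem~11). Finally, when some covariances of a matrix faithful to an ancestral graph are moved by generic amounts, a separation rule gives the statements that remain (Theorem~14).

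Two gaps are left. First, a given multiplier, such as a taper, need not preserve the model and need not be generic, so none of these results describes its effect. Second, the rule for several covariances requires faithfulness, or an assumption that excludes cancellations among partial covariances. \citet{leonelli2026} lists the latter among the limitations of that work.

This paper closes both gaps. Theorem~\ref{thm:main} takes any ancestral graph model, any multiplier and any statement, and gives a necessary and sufficient condition for the statement to hold after multiplication. The multiplier may be indefinite and may have zero entries. Although the condition involves all paths without colliders, it can be checked in polynomial time (Theorem~\ref{thm:algorithm}). Theorem~\ref{thm:fixed} treats generic changes of any set of entries of an arbitrary positive definite matrix. Cancellations turn out to matter only at a changed covariance that shares no variable with another changed entry of the statement. The proofs are collected in Appendix~\ref{app:proofs}.

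\section{Setting and definitions}

\subsection{Statements and minors}

We write $[n]=\{1,\dots,n\}$ and $\PD$ for the positive definite $n\times n$ matrices. The principal submatrix of $\Sigma=(\sigma_{ab})$ on a set $A$ is $\Sigma_A$. The unit vectors are $e_a$, and $E_{ab}=e_ae_b^\top$. A \emph{statement} $s=\st ijC$ consists of distinct $i,j\in[n]$ and a set $C\subseteq[n]\setminus\{i,j\}$. Throughout,
\[
A=\{i,j\}\cup C
\]
is the set of its indices. The statement \emph{holds} for $\Sigma\in\PD$ if the almost-principal minor $a_s(\Sigma)$, with rows $\{i\}\cup C$ and columns $\{j\}\cup C$, is zero. Equivalently, the entry $(i,j)$ of $(\Sigma_A)^{-1}$ is zero. For a Gaussian vector with covariance $\Sigma$, this says that components $i$ and $j$ are independent given those in $C$.

\subsection{Graphical models}

We consider graphs on $[n]$ with at most one edge between two vertices, of the form $\edge ab$, $a\to b$ or $a\leftrightarrow b$. Each end of an edge is an \emph{arrowhead} or a \emph{tail}. Let $W$ be the set of vertices that lie on an undirected edge. The graph is \emph{ancestral} if there are no directed cycles, no arrowheads at vertices of $W$, and no directed paths between the two vertices of a bidirected edge. A \emph{walk} may repeat vertices and edges, while a \emph{path} may not. A \emph{collider} is a position on a walk where two consecutive edges meet with two arrowheads.

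Let $\cI(G)$ be the set of statements given by m-separation in $G$ \citep{richardson2002}, and let $\cM(G)$ be the set of matrices of $\PD$ that satisfy them. An ancestral graph is \emph{maximal} if any two non-adjacent vertices are m-separated by some set. Undirected graphs and directed acyclic graphs are maximal. We use three results of \citet[Sections~5, 7 and~8]{richardson2002}. Every ancestral graph can be made maximal by adding bidirected edges without changing $\cI(G)$, so maximality is no restriction on the model. Some matrix of $\cM(G)$ is \emph{faithful}, in that it satisfies only the statements of $\cI(G)$. Lastly, for maximal $G$ the model consists of the matrices
\begin{equation}\label{eq:param}
\Sigma(\theta)=(I-B)^{-1}\begin{pmatrix}\Lambda^{-1}&0\\0&\Omega\end{pmatrix}(I-B)^{-\top},\qquad\theta=(B,\Lambda,\Omega).
\end{equation}
Here $B_{ba}=0$ unless $a\to b$. The matrices $\Lambda$ and $\Omega$ are positive definite and are indexed by $W$ and its complement. Their off-diagonal entries vanish outside the undirected and the bidirected edges, respectively.

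\subsection{Multipliers}

A \emph{multiplier} is a real symmetric matrix $\Delta=(\delta_{ab})$ with positive diagonal. Unlike \citet{leonelli2026}, we allow zeros off the diagonal. Let $U_\Delta$ be the set of $\Sigma\in\PD$ with $\Delta\circ\Sigma=(\delta_{ab}\sigma_{ab})\in\PD$. The object to be determined is
\[
\cI(G,\Delta)=\{s:\ s\text{ holds for }\Delta\circ\Sigma\text{ for every }\Sigma\in\cM(G)\cap U_\Delta\}.
\]
The set $U_\Delta$ contains a neighbourhood of the identity. Hence $s\in\cI(G,\Delta)$ exactly when the rational function $a_s(\Delta\circ\Sigma(\theta))$ is identically zero. It follows that, for admissible $\theta$ outside a proper algebraic subset, $\Delta\circ\Sigma(\theta)$ satisfies the statements of $\cI(G,\Delta)$ and no others.

\begin{example}\label{ex:path}
Let $G$ be the undirected path through $1,2,3,4,5$, and let
\[
\Delta=\begin{pmatrix}1&1&1&x&z\\1&1&1&1&y\\1&1&1&1&1\\x&1&1&1&1\\z&y&1&1&1\end{pmatrix},\qquad x,y\neq1 .
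\]
The statement $\st15{234}$ belongs to $\cI(G)$. We shall find the values of $x,y,z$ for which it survives.
\end{example}

\section{Vanishing minors under an arbitrary multiplier}

\subsection{Ports, routes and gains}

Fix $G$, $\Delta$ and a statement with index set $A$. The criterion concerns the ends of edges at the vertices of $A$, which are grouped as follows.

\begin{definition}
At a vertex $a\in A$, each tail forms a \emph{port} by itself, and all the arrowheads, if there are any, form one further port. A \emph{route} is a path without colliders between two distinct vertices of $A$. Its \emph{trace} $v_0,\dots,v_m$ lists, in order, all its vertices that lie in $A$.
\end{definition}

A route may thus pass through conditioning variables. Whether they block it depends on $\Delta$.

\begin{definition}
The \emph{gain} of a route $\pi$ with trace $v_0,\dots,v_m$ is
\begin{equation}\label{eq:gain}
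g(\pi)=\sum_{(c_1,\dots,c_r)}(-1)^r\,\frac{\delta_{v_0c_1}\delta_{c_1c_2}\cdots\delta_{c_rv_m}}{\delta_{c_1c_1}\cdots\delta_{c_rc_r}},
\end{equation}
where the sum is over the subsequences of $v_1,\dots,v_{m-1}$, and the empty one contributes $\delta_{v_0v_m}$. Two ports are \emph{linked} if a route of non-zero gain starts through one and ends through the other. The \emph{classes} are the connected components of the resulting graph on the ports.
\end{definition}

A route with trace $a,b$ has gain $\delta_{ab}$. A route with trace $a,c,b$ has gain $\delta_{ab}-\delta_{ac}\delta_{cb}/\delta_{cc}$, which vanishes when a $2\times2$ block of $\Delta$ has rank one.

The classes also have a linear description. Let $\chi$ be a real function on the ports, and take a route from $a$ to $b$ with trace $v_0,\dots,v_m$. Let $\chi_t^-$ and $\chi_t^+$ be the values of $\chi$ at the ports through which the route enters and leaves $v_t$, with $\chi_0^-=\chi_m^+=0$. We call $\chi$ \emph{balanced} if every route satisfies
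\begin{equation}\label{eq:balance}
\sum_{t=0}^m(\chi_t^+-\chi_t^-)\,\frac{\delta_{av_t}\delta_{v_tb}}{\delta_{v_tv_t}}=0 .
\end{equation}

\begin{lemma}\label{lem:balance}
A function on the ports is balanced if and only if it is constant on every class.
\end{lemma}

\subsection{The statements that survive}

\begin{theorem}\label{thm:main}
Let $G$ be a maximal ancestral graph, $\Delta$ a multiplier and $s=\st ijC$ a statement. The following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item $s\in\cI(G,\Delta)$.
\item No class contains both a port of $i$ and a port of $j$.
\item Some balanced function equals $1$ on the ports of $i$ and $0$ on the ports of $j$.
\end{enumerate}
The function in \textup{(c)} can be taken with values in $\{0,1\}$.
\end{theorem}

The classes depend on $s$ only through $A$. The theorem therefore gives the whole graph of the inverse of $(\Delta\circ\Sigma)_A$ for generic $\Sigma$ in the model. It is a union of cliques, one for each class, formed by the vertices with a port in that class.

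For the all-ones multiplier the gain is $1$ if $m=1$ and $0$ otherwise, and $\cI(G,\Delta)=\cI(G)$. These links persist for every multiplier with non-zero entries, so such a multiplier satisfies $\cI(G,\Delta)\subseteq\cI(G)$. The next example derives the necessity of the rank-one condition of \citet[Theorem~1]{leonelli2026}, whose sufficiency is a rescaling of rows and columns.

\begin{example}
Let $\Delta$ have non-zero entries, and let $G$ be the undirected graph on $A$ with only the edge $\edge ij$ missing. Its model is that of the single statement $s$. Let $\chi$ be a function as in (c) with values in $\{0,1\}$. It takes the same value at the two ends of an edge. The route $i,c,j$ gives $\delta_{ij}\delta_{cc}=\delta_{ic}\delta_{cj}$ for $c\in C$. Let $c,d\in C$ be distinct. If $\chi$ is $0$ on $\edge cd$, the route $i,c,d$ gives $\delta_{id}\delta_{cc}=\delta_{ic}\delta_{cd}$. If it is $1$, the route $c,d,j$ gives $\delta_{cj}\delta_{dd}=\delta_{cd}\delta_{dj}$. Either way $\delta_{ij}\delta_{cd}=\delta_{id}\delta_{cj}$, so the block with rows $\{i\}\cup C$ and columns $\{j\}\cup C$ has rank one.
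\end{example}

On smaller models other mechanisms appear.

\begin{example}\label{ex:additive}
In Example~\ref{ex:path} the two ends of each edge are linked, so the classes are sets of edges. Routes with two edges have gain zero. The route from $1$ to $4$ has gain $x-1$ and links $\edge12$ to $\edge34$. The route from $2$ to $5$ has gain $y-1$ and links $\edge23$ to $\edge45$. The only other route, from $1$ to $5$, has gain $z-x-y+1$. Hence
\[
\st15{234}\in\cI(G,\Delta)\quad\Longleftrightarrow\quad z=x+y-1 .
\]
The statement survives for $(x,y,z)=(2,2,3)$ but not for $(4,4,9)$. The multipliers that keep it are thus not closed under Schur products, so no system of rank-one conditions defines them.
\end{example}

\begin{example}
Let $G$ be the undirected path through $1,\dots,n$ and let $A=[n]$. Take the taper $\delta_{ab}=f_{|a-b|}$, where
\[
F(z)=\sum_{m\geq0}f_mz^m=\bigl(1-\tfrac12z-\tfrac12z^5\bigr)^{-1}.
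\]
By \eqref{eq:gain} a route with $m$ edges has as its gain the coefficient of $z^m$ in $1-1/F(z)$. This is non-zero only for $m=1$ and $m=5$, so two edges are in one class exactly when their positions agree modulo $4$. For interior vertices $a$ and $b$, the entry $(a,b)$ of $(\Delta\circ\Sigma)^{-1}$ therefore vanishes on the model if and only if $a-b\equiv2\pmod4$.
\end{example}

\subsection{Computation and maps between models}

There may be exponentially many routes. However, for fixed endpoints equation \eqref{eq:balance} is linear in the signed incidence vector of the route, so a spanning set of these vectors is enough.

\begin{theorem}\label{thm:algorithm}
Given a maximal ancestral graph $G$, a rational multiplier $\Delta$ and a set $A$, the classes can be computed in deterministic polynomial time. In particular, membership in $\cI(G,\Delta)$ can be decided in polynomial time.
\end{theorem}

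Let $G'$ be a second maximal ancestral graph on $[n]$. For non-adjacent $i,j$ in $G'$, let $C_{ij}$ consist of the other vertices from which a path of $G'$ leads to $i$ or to $j$ with every edge undirected or directed forwards. A positive definite matrix lies in $\cM(G')$ if and only if it satisfies all the statements $\st ij{C_{ij}}$. This is the equivalence of the pairwise and global Markov properties \citep{sadeghi2014}, and it gives the following consequence.

\begin{corollary}\label{cor:maps}
A multiplier $\Delta$ maps $\cM(G)\cap U_\Delta$ into $\cM(G')$ if and only if condition \textup{(b)} of Theorem~\ref{thm:main} holds in $G$ for $\st ij{C_{ij}}$ whenever $i$ and $j$ are non-adjacent in $G'$. For rational $\Delta$ this can be decided in polynomial time.
\end{corollary}

Model preservation is the special case $G'=G$, and no decomposability is assumed.

\section{Several changes to an arbitrary matrix}

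We now fix the matrix and let the change vary. Let $\Sigma\in\PD$, let $K\subseteq[n]$, and let $P$ be a set of pairs of distinct indices. Put
\begin{equation}\label{eq:change}
\Sigma'=\Sigma+\sum_{k\in K}\tau_kE_{kk}+\sum_{\{k,l\}\in P}\tau_{kl}(E_{kl}+E_{lk}).
\end{equation}
A statement $s=\st ijC$ is \emph{stable} if it holds for every $\tau$ with $\Sigma'\in\PD$. Since $a_s(\Sigma')$ is a polynomial in $\tau$, the stable statements are exactly those that hold for generic $\tau$.

Let $Q=(\Sigma_A)^{-1}$, and let $P_s$ be the set of pairs of $P$ contained in $A$. Define a graph $\cV_s$ whose nodes are the following vectors of $\R^A$:
\[
e_i,\qquad e_j,\qquad e_k\quad(k\in K\cap A),\qquad
v_{kl}^\pm=\frac{e_k}{\sqrt{Q_{kk}}}\pm\frac{e_l}{\sqrt{Q_{ll}}}\quad(\{k,l\}\in P_s,\ k<l).
\]
Two nodes $u$ and $v$ are adjacent when $u^\top Qv\neq0$.

\begin{theorem}\label{thm:fixed}
For every $\Sigma\in\PD$ and all $K$ and $P$, a statement $s=\st ijC$ is stable if and only if $e_i$ and $e_j$ lie in different connected components of $\cV_s$.
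\end{theorem}

The rule often depends only on the zero pattern of $Q$. Let $H_s$ be the graph on $A$ whose edges are the pairs of $P_s$ and the pairs $\{a,b\}$ with $Q_{ab}\neq0$. Let $T$ consist of $K\cap A$ and the vertices of the pairs of $P_s$. Call a pair of $P_s$ \emph{isolated} if it is disjoint from $K$ and from the other pairs of $P_s$.

\begin{corollary}\label{cor:isolated}
If $C\setminus T$ separates $i$ from $j$ in $H_s$, then $s$ is stable. The converse holds whenever $P_s$ has no isolated pair.
\end{corollary}

This rule has the form of the one in \citet[Theorem~14]{leonelli2026}, with no assumption on $\Sigma$. At an isolated pair the vectors $v_{kl}^+$ and $v_{kl}^-$ may lie in different components, and the converse can then fail.

\begin{example}
Let $s=\st12{34}$, $K=\emptyset$ and $P=\{\{3,4\}\}$, and take
\[
\Sigma=\begin{pmatrix}2&0&1&1\\0&2&1&-1\\1&1&2&0\\1&-1&0&2\end{pmatrix},\qquad Q=2I-\tfrac12\Sigma .
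\]
The components of $\cV_s$ are $\{e_1,e_3+e_4\}$ and $\{e_2,e_3-e_4\}$. The statement is stable, although $H_s$ is connected and $C\setminus T$ is empty. If $\sigma_{33}$ is changed as well, the new node $e_3$ is adjacent to both $e_1$ and $e_2$, and the statement is lost.
\end{example}

\section{The examination marks model}

\citet{leonelli2026} illustrates sensitivity analysis on a model for five examination marks. Its graph consists of the triangles $\{1,2,3\}$ and $\{3,4,5\}$. Its sixteen statements are the $\st ijC$ with $i\in\{1,2\}$, $j\in\{4,5\}$ and $3\in C$. For any multiplier with non-zero entries, such a statement belongs to $\cI(G,\Delta)$ if and only if
\begin{equation}\label{eq:marks}
\delta_{ab}\delta_{33}=\delta_{a3}\delta_{3b}\qquad\text{for all }a\in A\cap\{1,2\},\ b\in A\cap\{4,5\}.
\end{equation}
Indeed, a function as in Theorem~\ref{thm:main}(c) is $1$ at both ends of each edge from $i$ to a vertex of $A$, and $0$ at both ends of each such edge from $j$. Equation \eqref{eq:balance} for the route $a,i,3,j,b$, with repeated vertices omitted, is then \eqref{eq:marks}. Conversely, \eqref{eq:marks} keeps $A\cap\{1,2\}$ independent of $A\cap\{4,5\}$ given $3$, which implies the statement.

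For instance, if only $\sigma_{13}$ and $\sigma_{34}$ are rescaled, by factors other than one, then $\st253$ survives, as found in that paper for generic changes. The only other statement that can survive on the model is $\st143$, and it does so exactly when the two factors are reciprocal.

\section{Discussion}

The effect of a multiplier on an ancestral graph model is governed by gains along paths. The vanishing of $2\times2$ minors of $\Delta$ accounts for routes with one conditioning variable in their interior. Longer routes contribute further equations, such as that of Example~\ref{ex:additive}. By Theorem~\ref{thm:main}(c) these are never complicated: after scaling the diagonal to one, the multipliers that keep a statement form a finite union of sets defined by equations of degree at most two.

Three limitations should be noted. Theorem~\ref{thm:main} lets the matrix vary over a model and Theorem~\ref{thm:fixed} lets the sizes vary, so a particular matrix with a particular change may satisfy additional statements. Directed cycles are not covered, because the proof reverses closed walks. Finally, we do not treat minors that are not almost-principal, which without a multiplier are described by trek separation \citep{sullivant2010}.

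\appendix

\section{Proofs}\label{app:proofs}

Replacing $\delta_{ab}$ by $\delta_{ab}/\sqrt{\delta_{aa}\delta_{bb}}$ multiplies each minor of $\Delta\circ\Sigma$, each gain and each equation \eqref{eq:balance} by a positive constant. In the proofs of Lemma~\ref{lem:balance} and Theorem~\ref{thm:main} we therefore assume that $\Delta$ has unit diagonal. We write $M=(\Delta\circ\Sigma(\theta))_A$.

Since there is no arrowhead at a vertex of $W$, the walks without colliders are those of the form
\begin{equation}\label{eq:form}
a\leftarrow\cdots\leftarrow x\ \cdots\ y\to\cdots\to b,
\end{equation}
where the part from $x$ to $y$ is an undirected walk or one bidirected edge. Any of the three parts may be empty. Call $\theta$ \emph{normalized} if $\Lambda$ and $\Omega$ have unit diagonal. Give the edges $x\to y$, $x\leftrightarrow y$ and $\edge xy$ the weights $B_{yx}$, $\Omega_{xy}$ and $-\Lambda_{xy}$, and let $w(\gamma)$ be the product of the weights along a walk $\gamma$. For normalized $\theta$ with small weights, expanding the inverses in \eqref{eq:param} gives the usual walk sum \citep{malioutov2006,sullivant2010},
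\begin{equation}\label{eq:walks}
\sigma_{ab}=\sum_\gamma w(\gamma),
\end{equation}
over the walks without colliders from $a$ to $b$. The trivial walk has weight one. At most $n^L$ walks of length $L$ start at a given vertex, so all the walk sums below converge absolutely.

\subsection{Proof of Lemma~\ref{lem:balance}}

Let $\pi$ be a route with trace $v_0,\dots,v_m$, and let $\pi_{kl}$ be its part from $v_k$ to $v_l$. Let $D$ be the upper triangular matrix with entries $\delta_{v_kv_l}$ for $0\leq k\leq l\leq m$, and put $\Gamma=I-D^{-1}$. Expanding in powers of the nilpotent matrix $D-I$ shows that
\begin{equation}\label{eq:Gamma}
\Gamma_{kl}=g(\pi_{kl})\qquad(k<l).
\end{equation}
Put $S^\pm=\diag(\chi_0^\pm,\dots,\chi_m^\pm)$. Since $D\Gamma=\Gamma D=D-I$,
\[
D\,(S^+\Gamma-\Gamma S^-)\,D=DS^+(D-I)-(D-I)S^-D .
\]
Both sides are strictly upper triangular. For $k<l$, the entry $(k,l)$ on the right is the left side of \eqref{eq:balance} for $\pi_{kl}$. The same entry of $S^+\Gamma-\Gamma S^-$ is $(\chi_k^+-\chi_l^-)g(\pi_{kl})$. As $D$ is invertible, all the routes $\pi_{kl}$ satisfy \eqref{eq:balance} if and only if $\chi$ agrees at the two end ports of those with non-zero gain. Letting $\pi$ range over all routes proves the lemma.\qed

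\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:balance}, (c) implies (b). If (b) holds, the indicator of the union of the classes that contain a port of $i$ satisfies (c). It remains to prove that (c) implies (a) and that (a) implies (b).

\begin{proof}[Proof that \textup{(c)} implies \textup{(a)}]
We construct from $\chi$ a matrix $X$ such that $MX$ is symmetric. Step~1 uses the reversal of loops, a standard device for reversible random walks \citep[Chapter~4]{lyons2016}. Let $\theta$ be normalized with small weights.

For a walk $\gamma$ and a port $p$ at $c$, let $f_\gamma(p)$ be the number of steps that leave $c$ through $p$, minus the number that enter $c$ through $p$. Fix distinct $a,b\in A$. For a walk $\gamma$ without colliders from $a$ to $b$, put
\[
\beta(\gamma)=\sum_{c\in A}\delta_{ac}\delta_{cb}\sum_{p\text{ at }c}\chi(p)f_\gamma(p).
\]
If $\gamma$ is a route, this is the left side of \eqref{eq:balance} and is zero. Sums over $\gamma$ below run over all such walks from $a$ to $b$.

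\emph{Step 1. We have $\sum_\gamma w(\gamma)\beta(\gamma)=0$.} Cut $\gamma$ at its last visit to $u_0=a$, follow the next edge to a vertex $u_1$, cut at the last visit to $u_1$, and so on. This writes $\gamma$ uniquely as a path $\pi=(u_0,\dots,u_L)$ with a closed walk $\ell_k$ inserted at each $u_k$, where $\ell_k$ avoids $u_0,\dots,u_{k-1}$. The steps of $\pi$ are a subsequence of those of $\gamma$, so $\pi$ has the form \eqref{eq:form} and is a route.

A non-trivial $\ell_k$ has tails at both ends if $u_k\in W$. Otherwise it has arrowheads at both ends, because by \eqref{eq:form} a tail would make it a directed cycle. Reversing all the $\ell_k$ therefore gives a walk $\bar\gamma$ without colliders. The map $\gamma\mapsto\bar\gamma$ is an involution that preserves weights, and $f_\gamma+f_{\bar\gamma}=2f_\pi$. Hence $\beta(\gamma)+\beta(\bar\gamma)=2\beta(\pi)=0$, which proves the claim.

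\emph{Step 2. A symmetric product.} For a port $p$ at $c$, let $N_p(v)$ be the total weight of the non-trivial walks without colliders from $c$ to $v$ whose first step leaves through $p$. Then
\begin{equation}\label{eq:flow}
\sum_\gamma w(\gamma)f_\gamma(p)=\sigma_{ac}N_p(b)-N_p(a)\sigma_{cb}.
\end{equation}
To see this, concatenate walks at $c$ and use \eqref{eq:walks}. If $p$ is a tail, no collider is created. The first product then counts walks with a marked departure through $p$, and the second counts walks with a marked arrival. If $p$ is the arrowhead port, each product also counts the concatenations with a collider at the junction. These have total weight $N_p(a)N_p(b)$ in both products, so they cancel.

Define a matrix indexed by $A$ by
\[
X_{cv}=\delta_{cv}\sum_{p\text{ at }c}\chi(p)N_p(v).
\]
By \eqref{eq:flow} and Step~1, $(MX)_{ab}-(MX)_{ba}=\sum_\gamma w(\gamma)\beta(\gamma)=0$. Thus $MX$ is symmetric, and so is $XM^{-1}=M^{-1}(MX)M^{-1}$.

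\emph{Step 3. Conclusion.} Row $j$ of $X$ is zero. Since $\chi$ is $1$ on all ports of $i$, \eqref{eq:walks} shows that row $i$ of $X$ is row $i$ of $M-I$. Therefore
\[
-(M^{-1})_{ij}=(XM^{-1})_{ij}=(XM^{-1})_{ji}=0 .
\]
Every real $\theta$ near $(0,I,I)$ becomes normalized, with small weights, after a rescaling $\Sigma\mapsto S\Sigma S$ by a positive diagonal matrix. This does not affect the vanishing of minors of $\Delta\circ\Sigma$. Hence $a_s(\Delta\circ\Sigma(\theta))$ vanishes on an open set, and so identically.
\end{proof}

\begin{proof}[Proof that \textup{(a)} implies \textup{(b)}]
We attach an irreducible factor of $\det M$ to each linked port and show that it is constant on classes. The last step combines such factors with the Desnanot--Jacobi identity, as \citet{ahmadieh2021} do for multiaffine determinants.

\emph{Step 1. Subdivision.} Insert a new vertex, not in $A$, in the middle of every undirected edge. Ports, traces and gains are unchanged. Take a matrix \eqref{eq:param} of the new graph, with real parameters near $(0,I,I)$. Its restriction to $[n]$ has the form \eqref{eq:param} for the old graph, because the Schur complement of the new $\Lambda$ onto the old vertices vanishes at the old non-edges. By (a), the minor $a_s(M)$ is thus identically zero in the parameters of the new graph. From now on we work in this graph, in which no undirected edge joins two vertices of $A$.

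Let $\Theta$ be the set of complex parameters with $\det\Lambda\neq0$. Its ring of regular functions is a localization of a polynomial ring, so it has unique factorization. Put
\[
\Phi=\det M,\qquad\Phi_a=\det M_{A\setminus\{a\}},\qquad\Phi_{ab}=\det M_{A\setminus\{a,b\}}.
\]
These are regular functions on $\Theta$, equal to one at $(0,I,I)$.

\emph{Step 2. Each port frees a variance.} Let $p$ be a port at $a$. The \emph{diagonal parameter} of $a$ is $\Lambda_{aa}$ if $a\in W$ and $\Omega_{aa}$ otherwise. Accordingly, put $x_a=1/\Lambda_{aa}$ or $x_a=\Omega_{aa}$. Let $\Theta_p\subseteq\Theta$ be the set on which every edge with an end at $a$ outside $p$ has weight zero. If $p$ is a tail, we also require the diagonal parameter of $a$ to be non-zero.

We claim that $\Theta_p$ has coordinates $(x_a,\zeta)$ in which
\begin{equation}\label{eq:free}
\Sigma=x_aE_{aa}+\Sigma_0(\zeta).
\end{equation}
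Here $\zeta$ ranges over a Zariski open subset of an affine space. Independently, $x_a$ ranges over $\mathbb C$ if $p$ is the arrowhead port and over $\mathbb C\setminus\{0\}$ otherwise. There are three cases.
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item Let $p$ be the arrowhead port. Column $a$ of $(I-B)^{-1}$ is $e_a$, so \eqref{eq:free} holds with the other parameters as $\zeta$.

\item Let $p$ be the tail of $a\to z$, and let $h$ be column $z$ of $(I-B)^{-1}$. Column $a$ is $e_a+B_{za}h$, and no other column involves $B_{za}$. The terms of \eqref{eq:param} that involve $x_a$, $B_{za}$ or $\Omega_{zz}$ add up to
\[
x_aE_{aa}+y\,(e_ah^\top+he_a^\top)+y'\,hh^\top,\qquad y=x_aB_{za},\quad y'=\Omega_{zz}+x_aB_{za}^2 .
\]
Use $y$ and $y'$ as coordinates in place of $B_{za}$ and $\Omega_{zz}$.

\item Let $p$ be the end of $\edge az$. Use $y=-\Lambda_{az}/\Lambda_{aa}$ and $y'=\Lambda_{zz}-\Lambda_{az}^2/\Lambda_{aa}$ in place of $\Lambda_{az}$ and $\Lambda_{zz}$. Let $\Lambda'$ be $\Lambda_{W\setminus\{a\}}$ with $\Lambda_{zz}$ replaced by $y'$. Then $\det\Lambda=\Lambda_{aa}\det\Lambda'$. With $\Psi=(\Lambda')^{-1}$, the matrix $\Lambda^{-1}$ equals $\Psi$ on $W\setminus\{a\}$. Its entry $(a,v)$ is $y\Psi_{zv}$ for $v\neq a$, and its entry $(a,a)$ is $x_a+y^2\Psi_{zz}$. Since column $a$ of $(I-B)^{-1}$ is $e_a$, this gives \eqref{eq:free}.
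\end{enumerate}
Adding $u$ to $x_a$ with $\zeta$ fixed will be called a \emph{shift} at $p$. It adds $uE_{aa}$ to $M$, and it is allowed unless $p$ is a tail and $x_a+u=0$. It alters the diagonal parameter of $a$. If $p$ is a tail, it may also alter the weight of that edge and the diagonal parameter of its other vertex. Nothing else changes.

\emph{Step 3. The factor of a port.} Let
\[
Z_p=\{\theta\in\Theta_p:\ \Phi(\theta)=0,\ \Phi_a(\theta)\neq0\}.
\]
By \eqref{eq:free}, on $\Theta_p$ we have $\Phi=x_a\Phi_a(\zeta)+\psi(\zeta)$ for a regular function $\psi$. Hence $Z_p$ is the graph of $x_a=-\psi/\Phi_a$ over a Zariski open set of values of $\zeta$, so it is empty or irreducible. Suppose that it is non-empty. Being irreducible, it lies in the zero set of an irreducible factor $F_p$ of $\Phi$ on $\Theta$. At each point of $Z_p$ the differential of $\Phi$ is non-zero, because $\partial\Phi/\partial x_a=\Phi_a$. Consequently no other irreducible factor of $\Phi$ vanishes at any point of $Z_p$. Moreover, $F_p$ does not divide $\Phi_a$.

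\emph{Step 4. Linked ports have the same factor.} Let a route $\pi$ of non-zero gain start through the port $p$ at $a$ and end through the port $q$ at $b$. If $\pi$ is a single edge, it is not undirected, and we name its ends so that $q$ is an arrowhead port. This is possible because reversing a route does not change its gain. We find a point of $Z_p\cap Z_q$.

Take the normalized parameters with weight $\varepsilon>0$ on the edges of $\pi$ and zero elsewhere. They lie in $\Theta_p\cap\Theta_q$ for small $\varepsilon$. The matrix $M$ is the direct sum of an identity matrix and its block on the trace $v_0,\dots,v_m$. Let $d_k$ be the distance from $a$ to $v_k$ along $\pi$. By \eqref{eq:walks},
\[
\sigma_{v_kv_l}=\varepsilon^{|d_k-d_l|}(1+O(\varepsilon)).
\]
The block is conjugate to the matrix with entries $\varepsilon^{d_k-d_l}M_{v_kv_l}$, which tends to the triangular matrix $D$ of the proof of Lemma~\ref{lem:balance}. By \eqref{eq:Gamma},
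\[
\varepsilon^{-d_m}(M^{-1})_{ab}\longrightarrow(D^{-1})_{0m}=-g(\pi)\neq0 .
\]
Fix $\varepsilon$ so small that $M$ is positive definite and $(M^{-1})_{ab}\neq0$. The Schur complement of $M$ onto $\{a,b\}$ then has diagonal entries $\alpha,\alpha'$ and an off-diagonal entry $\kappa\neq0$. Choose $u,u'\neq-1$ with $(\alpha+u)(\alpha'+u')=\kappa^2$. Shift by $u$ at $p$, and then by $u'$ at $q$.

Both shifts are allowed and the result lies in $\Theta_p\cap\Theta_q$. Indeed, initially $x_a=x_b=1$, and the edges outside $\pi$ keep weight zero. If $\pi$ has at least two edges, neither shift alters the diagonal parameter at the opposite end of $\pi$. If it has one edge, the second shift is unrestricted and alters only $\Omega_{bb}$. At the resulting point $\Phi_{ab}$ is unchanged, and
\[
\Phi=0,\qquad\Phi_a=(\alpha'+u')\Phi_{ab}\neq0,\qquad\Phi_b=(\alpha+u)\Phi_{ab}\neq0 .
\]
This point lies in $Z_p\cap Z_q$. By Step~3, $F_p$ and $F_q$ are defined and agree up to a unit.

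\emph{Step 5. Conclusion.} Suppose that a chain of links joins a port of $i$ to a port of $j$. By Steps~3 and~4, some irreducible factor of $\Phi$ divides neither $\Phi_i$ nor $\Phi_j$. But the Desnanot--Jacobi identity and Step~1 give
\[
\Phi\,\Phi_{ij}=\Phi_i\Phi_j-a_s(M)^2=\Phi_i\Phi_j ,
\]
which contradicts unique factorization.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:algorithm}}

Let $E$ be the edge set, and fix a reference orientation of each edge. The \emph{flow} of a path is the vector of $\R^E$ with entry $1$ or $-1$ at each of its edges, according to the direction of travel, and zero elsewhere. Let $\mathcal F(a,b)$ be the affine hull of the flows of the paths without colliders from $a$ to $b$. Thus $\mathcal F(a,a)=\{0\}$ and $\mathcal F(b,a)=-\mathcal F(a,b)$. For fixed $a$, $b$ and $\chi$, the left side of \eqref{eq:balance} is a linear function of the flow. It is therefore enough to impose its vanishing on an affine basis of $\mathcal F(a,b)$. We compute these bases recursively, after numbering the vertices so that $W$ comes first and parents precede their children.

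Let first $a,b\in W$ be distinct. The paths in question are the undirected ones. If there are any, they all cross the same sequence of blocks of the undirected part of $G$. Each block is a bridge or a maximal $2$-connected subgraph, and is entered and left at two fixed distinct vertices. The difference of two flows lies in the cycle space of the union of these blocks. Conversely, take a cycle in one of the blocks. By Menger's theorem, two disjoint paths in the block lead from its entry and exit vertices to the cycle, meeting it only at their ends. The two arcs between these ends give two paths from $a$ to $b$ whose flows differ by the cycle. Hence $\mathcal F(a,b)$ is the flow of one path plus this cycle space, and fundamental cycles provide a basis.

Let now $a<b$ with $b\notin W$. A path of the form \eqref{eq:form} ends with an arrowhead at $b$, since otherwise it would be directed from $b$ to $a$. It is therefore of one of two kinds:
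\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item a path without colliders from $a$ to a parent $y$ of $b$, followed by $y\to b$;
\item the reverse of a directed path from some $y$ to $a$, followed by $y\leftrightarrow b$.
\end{enumerate}
The first part may be trivial. Conversely, each such concatenation has no collider. It is a path, because all vertices of its first part precede $b$. So $\mathcal F(a,b)$ is the affine hull of at most $n$ translates of sets $\mathcal F(a,y)$ with $y<b$ and of the corresponding hulls for reversed directed paths. The hulls for directed paths are computed in the same way, by splitting off the last edge.

At each stage Gaussian elimination selects at most $|E|+1$ of the points obtained, whose entries are integers of absolute value at most two. The balanced functions are thus the solutions of at most $n^2(|E|+1)$ rational linear equations in at most $2|E|$ unknowns, all found in polynomial time. By Lemma~\ref{lem:balance}, two ports are in one class exactly when every vector of a basis of solutions takes the same value on them.\qed

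\subsection{Proofs of Theorem~\ref{thm:fixed} and Corollary~\ref{cor:isolated}}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $R=(\Sigma'_A)^{-1}$, a matrix of rational functions of $\tau$ that equals $Q$ at $\tau=0$. For $x,y\in\R^A$ write $x\perp y$ if $x^\top Ry$ is identically zero. Then $s$ is stable exactly when $e_i\perp e_j$. Call the vectors $e_k$ with $k\in K\cap A$ and the vectors $v_{kl}^\pm$ \emph{directions}. Since
\[
E_{kl}+E_{lk}=\tfrac12\sqrt{Q_{kk}Q_{ll}}\,\bigl(v_{kl}^+(v_{kl}^+)^\top-v_{kl}^-(v_{kl}^-)^\top\bigr),
\]
the matrix $V=\Sigma'_A-\Sigma_A$ is a linear combination of matrices $vv^\top$ with $v$ a direction. For small $\tau$ we have $R=\sum_{r\geq0}(-QV)^rQ$. Each term of $e_i^\top Re_j$ is then a combination of products
\[
(e_i^\top Qu_1)(u_1^\top Qu_2)\cdots(u_r^\top Qe_j)
\]
with directions $u_1,\dots,u_r$. If $e_i$ and $e_j$ lie in different components of $\cV_s$, all these products vanish and $s$ is stable. The converse has three steps.

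\emph{Step 1. Every principal minor $\det\Sigma'_S$ is a square-free polynomial in $\tau$.} It has degree at most one in each $\tau_k$, and it involves $\tau_{kl}$ only if $k,l\in S$. In that case it is quadratic in $\tau_{kl}$. With the other sizes set to zero, its leading coefficient is $-\det\Sigma_{S\setminus\{k,l\}}<0$ and its constant term is $\det\Sigma_S>0$. Its discriminant in $\tau_{kl}$ is therefore not identically zero. A repeated factor would involve some $\tau_{kl}$ and make that discriminant vanish.

\emph{Step 2. If $x\perp y$ and $v$ is a direction, then $x\perp v$ or $y\perp v$.} For $v=e_k$, differentiating $x^\top Ry=0$ in $\tau_k$ gives $(x^\top Re_k)(y^\top Re_k)=0$, as required. For a pair $\{k,l\}\in P_s$ put
\[
a=x^\top Re_k,\qquad b=x^\top Re_l,\qquad c=y^\top Re_k,\qquad d=y^\top Re_l .
\]
The first two derivatives in $\tau_{kl}$ give
\[
ad+bc=0,\qquad acR_{ll}+(ad+bc)R_{kl}+bdR_{kk}=0 .
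\]
If $a=b=0$ or $c=d=0$, the claim holds for both $v_{kl}^\pm$. Otherwise the linear equations $bc+ad=0$ and $aR_{ll}\,c+bR_{kk}\,d=0$ have a non-zero solution $(c,d)$. Hence $a^2R_{ll}=b^2R_{kk}$, both $a$ and $b$ are non-zero, and
\[
\Bigl(\frac ab\Bigr)^2=\frac{R_{kk}}{R_{ll}}=\frac{\det\Sigma'_{A\setminus\{k\}}}{\det\Sigma'_{A\setminus\{l\}}}.
\]
A quotient of square-free polynomials is a square only if it is constant. By Step~1 the quotient equals its value $Q_{kk}/Q_{ll}$ at zero. Thus $a/\sqrt{Q_{kk}}=\eta\,b/\sqrt{Q_{ll}}$ for a sign $\eta$, and $ad+bc=0$ gives $c/\sqrt{Q_{kk}}=-\eta\,d/\sqrt{Q_{ll}}$. These equations say that $x\perp v_{kl}^{-\eta}$ and $y\perp v_{kl}^{\eta}$.

\emph{Step 3. Conclusion.} Let $e_i=u_0,u_1,\dots,u_r=e_j$ be a path in $\cV_s$. Its interior nodes are directions, and evaluation at $\tau=0$ shows that $u_t\not\perp u_{t+1}$. By Step~2, $e_i\not\perp u_t$ implies $e_i\not\perp u_{t+1}$ for $0<t<r$. Hence $e_i\not\perp e_j$, and $s$ is not stable.
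\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:isolated}]
Let $H$ be the subgraph of $H_s$ induced by $T\cup\{i,j\}$. The separation condition says that $i$ and $j$ lie in different components of $H$. Each node of $\cV_s$ is supported in one component of $H$, and nodes supported in different components are non-adjacent. This proves the first claim.

Conversely, let $s$ be stable. By Theorem~\ref{thm:fixed}, the component of $e_i$ in $\cV_s$ does not contain $e_j$. Its span is orthogonal, for the positive definite form $Q$, to the span of the other nodes. Let $\iota$ be the linear map on their direct sum that is $1$ on the first span and $-1$ on the second. This sum contains $e_k$ for every vertex $k$ of $H$.

For a pair $\{k,l\}\in P_s$ there are two possibilities. If $v_{kl}^+$ and $v_{kl}^-$ have the same eigenvalue, then $e_k$ and $e_l$ are eigenvectors with this eigenvalue. Otherwise $\iota$ exchanges the lines of $e_k$ and $e_l$. The second possibility is excluded if $k\in K$, since then $\iota e_k=\pm e_k$. It is also excluded if $k$ lies in another pair $\{k,m\}$ of $P_s$, since then $\iota e_k$ is in the span of $e_k$ and $e_m$. The same applies to $l$. If no pair is isolated, every $e_k$ with $k$ in $H$ is therefore an eigenvector, and vertices adjacent in $H$ have the same eigenvalue. As $e_i$ and $e_j$ have opposite eigenvalues, $i$ and $j$ lie in different components of $H$.
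\end{proof}

\end{document}
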